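\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{{\sf E}}
\newcommand{\X}{{\sf X}}
\newcommand{\U}{{\sf U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clQ}{\mathcal{Q}}
\newcommand{\clO}{\mathcal{O}}
\newcommand{\haA}{\widehat A}
\newcommand{\haC}{\widehat C}
\newcommand{\barf}{\bar f}
\newcommand{\tth}{\tilde\theta}
\newcommand{\tr}{{\sf T}}
\renewcommand{\labelenumi}{{\upshape(\roman{enumi})}}

\title{A Monotonicity Proof for Zap Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zap Q-learning is a stochastic Newton-Raphson method for the Bellman equation. The main theorem of Devraj and Meyn states that its tabular version is consistent, has minimal asymptotic covariance, and is approximated by a stable ODE. This paper gives a short, self-contained proof of all three statements.

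Convergence comes from two inequalities: a concave function lies below its tangents, and the matrix gain dominates the identity entrywise. The first gives a telescoping bound on the Bellman residual. The second gives a comparison with a stable linear recursion. Neither depends on how often the greedy policy changes, so the original assumption on policy changes can be dropped. The single time-scale algorithm is covered by the same argument.
\end{abstract}

\section{Introduction}

With step-size $1/n$, the Q-learning algorithm of Watkins \cite{WD} typically has infinite asymptotic covariance. Devraj and Meyn \cite{DM,DMnips} remedy this by multiplying the update by the negative inverse of a running estimate of its Jacobian. Their main result for this \emph{Zap Q-learning} algorithm is \cite[Thm.~3.4]{DM}.

The obstacle in the analysis is that the Jacobian jumps whenever the greedy policy changes. The proof in \cite{DM} assumes that these changes are rare (Assumption~Q3 there) and constructs an ODE limit. This takes about a dozen auxiliary results, involving continuous-time interpolation, averaging over policies, Gr\"onwall bounds, a compactness argument, and a non-smooth chain rule. Convergence is deduced from the ODE. The covariance statement is then justified by an appeal to linearization.

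The closest later work is that of Chen, Devraj, Lu, Bu\v{s}i\'c and Meyn \cite{CDLBM}, who prove consistency without Q3 for a regularized gain, and allow nonlinear function approximation. They observe that the Jacobian estimate is an approximate subgradient, and use this within the ODE method. The tightness bound needed for the covariance is left open there, as it is for optimal stopping in \cite{CDBM}. General moment bounds for stochastic approximation are given in \cite{BCDKM} for Lipschitz updates, which the matrix recursion is not.

\paragraph{Contributions}
We prove the theorem directly in discrete time, without having to identify the Jacobian estimate until convergence is known. The main observation concerns the Bellman residual $r_n$ and the gap $g_n\ge0$ between the averaged update and the average of its past tangents:
\[
n(r_n+g_n)\quad\text{is non-increasing, apart from noise.}
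\]
Boundedness, convergence and a polynomial rate follow from this and one comparison argument. The ODE approximation becomes a corollary of convergence, and the rate supplies the moment bounds for the covariance. The probabilistic tools are Poisson's equation for a finite chain and elementary martingale bounds.

Assumption Q3 is not used, which confirms a suggestion in \cite[Section~5]{DM}. Separation of time-scales is not used either. The single time-scale case is treated in \cite[Prop.~3.5]{DM} only when the policies are assumed to converge, and is described as lacking theory in \cite{M}.

Several ingredients are borrowed. The deterministic model for the proof is the monotone convergence of Newton's method \cite[Section~13.3]{OR}, which applies to policy iteration \cite{PB}. Averaging the tangent inequality is the idea of \cite{CDLBM}, and our recursion for $g_n$ is related to the identity in \cite[Prop.~3.7]{DM}. Comparison of Q-learning with the linear system of an optimal policy appears in \cite{LH}. The use of Poisson's equation, and the optimality of the Newton-Raphson gain, are classical \cite{BMP}. No result of these works is assumed below.

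\smallbreak
Section~\ref{s:Q} states the theorem, Section~\ref{s:conv} proves convergence, and Section~\ref{s:conc} concludes. Two averaging lemmas and the covariance formula are proved in the Appendix.

\section{Q-Learning}
\label{s:Q}

\subsection{Notation and assumptions}

The model has finite state space $\X$, finite action space $\U$, cost $c\colon\X\times\U\to\R$, and discount factor $\beta\in(0,1)$. Write $Z_n=(X_n,U_n)$ and $\clF_n=\sigma(Z_0,\dots,Z_n)$. Given $\clF_n$, the next state $X_{n+1}$ has distribution $P(Z_n,\cdot\,)$. The distribution of $Z_0$ is arbitrary.

Functions on $\X\times\U$ are vectors in $\R^d$, and $\psi(z)$ is the unit vector at $z$. Inequalities between vectors or matrices are entrywise. We use $\|\cdot\|$ for the maximum norm and its operator norm, and $\|Y\|_p=\E[\|Y\|^p]^{1/p}$.

For $\theta\in\R^d$ let $\underline\theta(x)=\min_u\theta(x,u)$, and let $\phi^\theta(x)$ be a minimizer, chosen by a fixed rule. For $\varsigma\in\R^d$ let $\clQ(\varsigma)$ be the fixed point of the $\beta$-contraction $q\mapsto\varsigma+\beta P\underline q$. The map $\clQ$ is Lipschitz with constant $1/(1-\beta)$. The Q-function is $Q^*=\clQ(c)$, and $\phi^*=\phi^{Q^*}$ is an optimal policy.

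\smallbreak\noindent\textbf{Assumption Q1:}
Actions are drawn from a randomized stationary policy under which the chain $\{Z_n\}$ is irreducible.

\smallbreak\noindent\textbf{Assumption Q2:}
There is only one optimal policy.

\smallbreak
Let $\varpi>0$ be the invariant pmf of $\{Z_n\}$, and set
\[
\Pi=\operatorname{diag}(\varpi),\qquad a=(1-\beta)\min_z\varpi(z).
\]
The observation at time $n$ is $\Phi_n=(Z_{n-1},X_n)$, with steady-state pmf $\mu(z,x')=\varpi(z)P(z,x')$. The Q-learning update and its mean under $\mu$ are
\[
f(\theta,(z,x'))=\psi(z)\bigl[c(z)+\beta\underline\theta(x')-\theta(z)\bigr],
\qquad
\barf(\theta)=\Pi\bigl[c+\beta P\underline\theta-\theta\bigr].
\]
Both are $2$-Lipschitz in $\theta$, and $\barf(Q^*)=0$. We abbreviate $f_n(\theta)=f(\theta,\Phi_n)$.

\subsection{Matrix gains and Zap Q-learning}

Given a fixed $\theta_0\in\R^d$ and an adapted sequence of matrices $\{G_n\}$, the matrix gain algorithm, called $\boldsymbol G$-Q(0) in \cite{DM}, is
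\begin{equation}
\theta_n=\theta_{n-1}+\alpha_nG_nf_n(\theta_{n-1}),\qquad \alpha_n=1/n,\quad n\ge1.
\label{e:alg}
\end{equation}
Its error is $\tth_n=\theta_n-Q^*$, and its \emph{asymptotic covariance} is $\Sigma_\theta=\lim_n n\E[\tth_n\tth_n^\tr]$.

\paragraph{Zap-Q algorithm:}
Let $\gamma_n=n^{-\rho}$ and $\phi_n=\phi^{\theta_n}$, and define
\begin{equation}
\begin{aligned}
A_n&=\psi(Z_{n-1})\bigl[\beta\psi(X_n,\phi_{n-1}(X_n))-\psi(Z_{n-1})\bigr]^\tr,\\
\haA_n&=\haA_{n-1}+\gamma_n[A_n-\haA_{n-1}].
\end{aligned}
\label{e:A}
\end{equation}
The gain $G_n$ in \eqref{e:alg} is $-\haA_n^{-1}$, projected so that it remains bounded. The associated estimate of the cost is $\haC_n=-\Pi^{-1}\haA_n\theta_n$.

The projection is not specified in \cite{DM}. We allow any rule for which $\|G_n\|$ is bounded by a constant, and $G_n=-\haA_n^{-1}$ whenever the inverse exists and has norm at most $L$. Here $L>1/a$ is fixed.

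\paragraph{The class of gains}
Optimality requires some restriction on the competing gains, since $G_n\equiv0$ with $\theta_0=Q^*$ has no error at all. In \cite[Thm.~2.1]{DM} the comparison is made through a constant gain $G$ for which the linearized recursion is stable, and which is therefore invertible. We use a larger class. Call $\{G_n\}$ \emph{regular} if, for some deterministic invertible matrix $G$,
\begin{equation}
\|G_n-G\|_4\to0,\qquad \bigl\|G_n-\E[G_n\mid\clF_{n-1}]\bigr\|_2=o(n^{-1/2}).
\label{e:regular}
\end{equation}
The second condition is automatic for predictable gains. Every invertible constant gain is regular. A singular constant gain freezes a linear functional of $\theta_n$, and so is inconsistent for almost every $\theta_0$.

Let $A_n^*$ be the matrix $A_n$ with $\phi^*$ in place of $\phi_{n-1}$, and let $\Delta_n=f_n(Q^*)$. By the Bellman equation, $\{\Delta_n\}$ is a bounded martingale difference sequence. With expectations in steady state, put
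\[
A=\E[A_n^*],\qquad \Sigma_\Delta=\E[\Delta_n\Delta_n^\tr],\qquad \Sigma^*=A^{-1}\Sigma_\Delta(A^{-1})^\tr .
\]
Thus $A=-\Pi(I-\beta P^*)$, where $P^*$ is the state-action transition matrix under $\phi^*$.

\subsection{Main results}

The ODE associated with the algorithm is
\begin{equation}
q_t=\clQ(c_t),\qquad \tfrac{d}{dt}c_t=-c_t+c.
\label{e:ODE}
\end{equation}
Let $(\bar q_t,\bar c_t)$ be the piecewise linear function equal to $(\theta_n,\haC_n)$ at time $t=\alpha_1+\dots+\alpha_n$. Following \cite[Section~3.6.2]{DM}, the \emph{ODE approximation holds} if, almost surely, for each $T>0$,
\begin{equation}
\bar q_{s+t}=\clQ(\bar c_{s+t})+o(1),\qquad
\bar c_{s+t}=\bar c_s+\int_s^{s+t}(c-\bar c_u)\,du+o(1)
\label{e:approx}
\end{equation}
as $s\to\infty$, uniformly in $0\le t\le T$.

\begin{theorem}
\label{t:main}
Consider the Zap-Q algorithm under Assumption Q1, with $\rho\in(\frac12,1]$.
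\begin{enumerate}
\item $\theta_n\to Q^*$ almost surely.
\item If Q2 also holds, then the Zap-Q gain is regular, and its asymptotic covariance exists and equals $\Sigma^*$. This is minimal: for any regular gain with finite asymptotic covariance $\Sigma_\theta$, the matrix $\Sigma_\theta-\Sigma^*$ is positive semi-definite.
\item The ODE approximation holds for $\{\theta_n,\haC_n\}$. The ODE \eqref{e:ODE} is globally exponentially stable, and $q_t\to Q^*$.
\end{enumerate}
\end{theorem}

In \cite[Thm.~3.4]{DM} it is assumed in addition that $\rho<1$, that Q2 holds throughout, and that $\sum_n\gamma_n\ind\{\phi_{n+1}\ne\phi_n\}<\infty$ a.s., which is Assumption Q3.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Proposition~\ref{t:rate} below shows that $(\theta_n,\haC_n)\to(Q^*,c)$ a.s. This gives (i). It also gives \eqref{e:approx}, because $\clQ$ is continuous and $\clQ(c)=Q^*$. Solutions of \eqref{e:ODE} satisfy
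\[
c_t-c=e^{-t}(c_0-c),\qquad \|q_t-Q^*\|\le e^{-t}\|c_0-c\|/(1-\beta),
\]
which completes (iii). Part (ii) is derived from Proposition~\ref{t:rate} in Appendix~\ref{s:cov}.
\end{proof}

\section{Monotonicity and Convergence}
\label{s:conv}

This section concerns the Zap-Q algorithm under Q1 alone. Fix
\[
0<\delta<\min\{a,\ \rho-\tfrac12\}.
\]
The letter $C$ denotes a deterministic constant, and $W$ a non-negative random variable with finite moments of every order. Both may change from line to line, but neither depends on any time index. We write $\clO(y)$ for a term of norm at most $Wy$.

The iterates are not yet known to be bounded, so errors are measured against the non-decreasing sequence $V_n=1+\max_{0\le k\le n}\|\tth_k\|$. Since the gain is bounded, \eqref{e:alg} gives
\begin{equation}
\|\theta_n-\theta_{n-1}\|\le CV_{n-1}/n,\qquad\text{and hence}\qquad V_n\le Cn^C .
\label{e:step}
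\end{equation}

\subsection{Averaging}

The two lemmas below are proved in Appendix~\ref{s:avg}. For a vector- or matrix-valued function $h$ of the observation, let $\mu(h)$ be its mean and $\|h\|=\max_y\|h(y)\|$. The first lemma is summation by parts. It holds pathwise, so the functions in it may depend on the whole trajectory.

\begin{lemma}
\label{t:noise}
There is a single $W$ such that, for all $n$ and all $h_1,\dots,h_n$, with $h_{n+1}=0$,
\[
\Bigl\|\sum_{k=1}^n\bigl[h_k(\Phi_k)-\mu(h_k)\bigr]\Bigr\|\le W\sum_{k=1}^nk^{\rho-\delta}\|h_k-h_{k+1}\| .
\]
\end{lemma}

Let $w_{n,k}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j)$ for $1\le k\le n$. Since $\gamma_1=1$, these weights sum to one, and $\haA_n=\sum_kw_{n,k}A_k$.

\begin{lemma}
\label{t:gain}
The weights and the gain have the following properties.
\begin{enumerate}
\item $\sum_kw_{n,k}h(\Phi_k)=\mu(h)+\clO(n^{-\delta}\|h\|)$ uniformly in $h$, and $\sum_kw_{n,k}k^{-\delta}\le2n^{-\delta}$.
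\item There is a random time $\tau\ge2$, with all moments finite, such that
\[
G_n=-\haA_n^{-1}\ge I\qquad\text{for } n\ge\tau .
\]
Moreover, $G_{n+1}-G_n=\clO(\gamma_n)$.
\end{enumerate}
\end{lemma}

Times before $\tau$ will be absorbed in error terms, using $\ind\{n<\tau\}\le\tau/n=\clO(1/n)$.

\subsection{The Bellman residual}

Denote the residual by $r_n=\barf(\theta_n)$, and the noise by $\xi_n=f_n(\theta_{n-1})-r_{n-1}$.

\begin{proposition}
\label{t:residual}
The one-sided bound $r_n\le\clO(n^{-\delta}V_n)$ holds.
\end{proposition}

\begin{proof}
The gap between $f_k$ and its tangent at $\theta_{k-1}$ is
\begin{equation}
e_k(\theta):=f_k(0)+A_k\theta-f_k(\theta)
=\beta\psi(Z_{k-1})\bigl[\theta(X_k,\phi_{k-1}(X_k))-\underline\theta(X_k)\bigr].
\label{e:gap}
\end{equation}
It is non-negative, and vanishes at $\theta=\theta_{k-1}$. Put $g_0=0$ and $g_n=\sum_kw_{n,k}e_k(\theta_n)\ge0$. Since $e_n(\theta_{n-1})=0$ and $\gamma_n\ge1/n$,
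\[
n\sum_{k=1}^nw_{n,k}e_k(\theta_{n-1})=n(1-\gamma_n)g_{n-1}\le(n-1)g_{n-1}.
\]
Subtracting from $ng_n$ gives
\begin{equation}
ng_n-(n-1)g_{n-1}\le n\haA_n(\theta_n-\theta_{n-1})-n\sum_{k=1}^nw_{n,k}\bigl[f_k(\theta_n)-f_k(\theta_{n-1})\bigr].
\label{e:key}
\end{equation}
The first term on the right is $\haA_nG_nf_n(\theta_{n-1})=-r_{n-1}-\xi_n+\clO(V_n/n)$, with no error for $n\ge\tau$. For the second, apply Lemma~\ref{t:gain}~(i) to $h=n[f(\theta_n,\cdot\,)-f(\theta_{n-1},\cdot\,)]$. This function has mean $n(r_n-r_{n-1})$, and norm at most $CV_n$ by \eqref{e:step}. Hence \eqref{e:key} becomes
\[
n(r_n+g_n)\le(n-1)(r_{n-1}+g_{n-1})-\xi_n+\clO(n^{-\delta}V_n).
\]
Summing, and discarding $g_n\ge0$,
\[
nr_n\le-\sum_{k=1}^n\xi_k+\clO(n^{1-\delta}V_n).
\]
Finally, take $h_k=f(\theta_{k-1},\cdot\,)$ in Lemma~\ref{t:noise}. We have $\|h_n\|\le CV_n$, and $\|h_k-h_{k+1}\|\le CV_n/k$ for $k<n$. Thus $\sum_{k\le n}\xi_k=\clO(n^{\rho-\delta}V_n)$, which suffices because $\rho\le1$.
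\end{proof}

\subsection{Comparison with a linear recursion}

A non-positive residual places $\theta_n$ above $Q^*$. Because $G_n\ge I$, it also pushes $\theta_n$ down at least as fast as the identity gain would. The next proof makes these two statements quantitative.

\begin{proposition}
\label{t:rate}
$\theta_n=Q^*+\clO(n^{-\delta})$ and $\haC_n=c+\clO(n^{-\delta})$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} Suppose the smallest entry of $\tth_n$ is $\tth_n(z)=-m<0$. Then $\underline\theta_n\ge\underline Q^*-m$, so that
\[
r_n(z)=\barf(\theta_n)(z)-\barf(Q^*)(z)\ge\varpi(z)(m-\beta m)\ge am .
\]
Proposition~\ref{t:residual} therefore gives $-\tth_n\le\clO(n^{-\delta}V_n)$.

\smallbreak
\emph{Upper bound.} The matrix $G_k-I$ is bounded, and is non-negative for $k\ge\tau$. Hence $(G_k-I)r_{k-1}\le\clO(k^{-\delta}V_k)$, again by Proposition~\ref{t:residual}. Replacing the minimum in $\barf$ by the value at $\phi^*$ gives $r_{k-1}\le A\tth_{k-1}$. Consequently,
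\[
\tth_k=\tth_{k-1}+\alpha_kG_k(r_{k-1}+\xi_k)
\le(I+\alpha_kA)\tth_{k-1}+\alpha_kG_k\xi_k+\clO(k^{-1-\delta}V_k).
\]
The matrix $I+\alpha_kA$ is non-negative, with row sums at most $1-a/k$. So the products $T_{n,k}=\prod_{j=k+1}^n(I+\alpha_jA)$ are non-negative, with $\|T_{n,k}\|\le((k+1)/(n+1))^a$, and the inequality can be iterated:
\begin{equation}
\tth_n\le T_{n,0}\tth_0+\sum_{k=1}^n\alpha_kT_{n,k}G_k\xi_k+\clO\Bigl(V_n\sum_{k=1}^n(k/n)^ak^{-1-\delta}\Bigr).
\label{e:upper}
\end{equation}
The first and last terms are $\clO(n^{-\delta}V_n)$, since $\delta<a$.

For the middle term take $h_k=\alpha_kT_{n,k}G_kf(\theta_{k-1},\cdot\,)$ in Lemma~\ref{t:noise}. The increments of the four factors are controlled, in order, by $\alpha_k-\alpha_{k+1}\le k^{-2}$, the identity $T_{n,k}-T_{n,k+1}=\alpha_{k+1}T_{n,k+1}A$, Lemma~\ref{t:gain}~(ii), and \eqref{e:step}. This gives
\[
\|h_k-h_{k+1}\|=\clO\bigl((k/n)^ak^{-1-\rho}V_n\bigr)\quad(k<n),\qquad \|h_n\|\le CV_n/n .
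\]
The lemma bounds the middle term by an expression of the same form as the last term of \eqref{e:upper}, plus $\clO(n^{\rho-1-\delta}V_n)$. Thus $\tth_n\le\clO(n^{-\delta}V_n)$.

\smallbreak
\emph{Boundedness.} We have shown that $\|\tth_n\|\le Wn^{-\delta}V_n$. Let $N=1+\lceil(2W)^{1/\delta}\rceil$. For $N\le k\le n$ we have $\|\tth_k\|\le V_n/2$, so that $V_n\le\max\{V_N,1+V_n/2\}$. By \eqref{e:step},
\[
\sup_nV_n\le\max\{V_N,2\}\le CN^C .
\]
The right side has all moments finite, and therefore $\tth_n=\clO(n^{-\delta})$.

\smallbreak
\emph{The cost estimate.} For $k\le n$, this rate and $e_k(\theta_{k-1})=0$ give
\[
A_k\theta_n=A_k\theta_{k-1}+\clO(k^{-\delta})=f_k(Q^*)-f_k(0)+\clO(k^{-\delta}).
\]
Averaging with Lemma~\ref{t:gain}~(i), $\haA_n\theta_n=\barf(Q^*)-\barf(0)+\clO(n^{-\delta})=-\Pi c+\clO(n^{-\delta})$.
\end{proof}

These arguments are pathwise. On allowing $C$, $W$ and $\tau$ to be merely finite a.s., they prove parts (i) and (iii) of the theorem for any projection that acts only finitely often, such as the pseudo-inverse.

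\section{Conclusions}
\label{s:conc}

Consistency of tabular Zap Q-learning rests on the signs $g_n\ge0$ and $G_n\ge I$. The Jacobian estimate need not track the current Jacobian. It is enough that it averages past Jacobians, with a step-size $\gamma_n\ge\alpha_n$.

The approximation \eqref{e:approx} concerns large times, here as in \cite{DM}, so the theorem does not compare the transient behavior for different values of $\rho$. Also, the inequality $G_n\ge I$ relies on the tabular basis. For general function approximation, the methods of \cite{CDLBM,CDBM} are not replaced by this argument.

\appendix
\section{Appendices}

Two standard facts are used. First, a martingale that starts at zero and has uniformly bounded increments has $L^p$ norm at most $C_p\sqrt n$ at time $n$, for each $p<\infty$. This follows from Azuma's inequality \cite{Az}.

Second, for a deterministic function $h$ of the observation, Poisson's equation
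\[
H(z)-\E[H(Z_1)\mid Z_0=z]=\E[h(\Phi_1)\mid Z_0=z]-\mu(h)
\]
has a solution $H$, because the chain is finite and irreducible and the right side has mean zero under $\varpi$. Equivalently,
\begin{equation}
h(\Phi_k)-\mu(h)=D_k+H(Z_{k-1})-H(Z_k),
\label{e:Poisson}
\end{equation}
where $\{D_k\}$ is a bounded martingale difference sequence.

\subsection{Proofs of the averaging lemmas}
\label{s:avg}

\begin{proof}[Proof of Lemma~\ref{t:noise}]
Let $S_k(y)=\sum_{j=1}^k[\ind\{\Phi_j=y\}-\mu(y)]$. Summation by parts gives
\[
\sum_{k=1}^n\bigl[h_k(\Phi_k)-\mu(h_k)\bigr]=\sum_{k=1}^n\sum_yS_k(y)\bigl[h_k(y)-h_{k+1}(y)\bigr].
\]
So the bound holds with $W=\sup_kk^{\delta-\rho}\sum_y|S_k(y)|$. The two facts above give $\|S_k(y)\|_p\le C_p\sqrt k$. Hence $\E[W^p]\le C_p'\sum_kk^{p(1/2+\delta-\rho)}$, which is finite for all large $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{t:gain}]
(i) The weights are non-decreasing in $k$, since
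\[
w_{n,k}/w_{n,k+1}=\bigl((k+1)^\rho-1\bigr)/k^\rho\le1,
\]
and the last is $w_{n,n}=\gamma_n$. Lemma~\ref{t:noise} with $h_k=w_{n,k}h$ therefore bounds the error by $2Wn^{\rho-\delta}\gamma_n\|h\|=2Wn^{-\delta}\|h\|$. As $k^{-\delta}$ is decreasing, its weighted average is at most its uniform average, which is at most $2n^{-\delta}$.

(ii) Consider the diagonal matrix $\Pi_n=\sum_kw_{n,k}\psi(Z_{k-1})\psi(Z_{k-1})^\tr$. By (i), $\|\Pi_n-\Pi\|\le Wn^{-\delta}$. The condition $L>1/a$ says that $\min_z\varpi(z)>1/((1-\beta)L)$. So, for suitable $C$, the diagonal entries of $\Pi_n$ lie in $[1/((1-\beta)L),1]$ whenever $n\ge\tau:=2+\lceil CW^{1/\delta}\rceil$.

By \eqref{e:A}, $\haA_n+\Pi_n$ is non-negative and has the same row sums as $\beta\Pi_n$. For $n\ge\tau$ we can thus write $-\haA_n=\Pi_n(I-\beta P_n)$ with $P_n$ a stochastic matrix, and
\[
-\haA_n^{-1}=\sum_{j\ge0}\beta^jP_n^j\,\Pi_n^{-1}\ge\Pi_n^{-1}\ge I,
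\qquad
\|\haA_n^{-1}\|\le\frac{\|\Pi_n^{-1}\|}{1-\beta}\le L .
\]
The projection is then inactive, and $G_{n+1}-G_n=G_{n+1}(\haA_{n+1}-\haA_n)G_n$ has norm at most $C\gamma_n$. For $n<\tau$ its norm is at most $C\le C\tau\gamma_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}~(ii)}
\label{s:cov}

One linearization serves for both the Zap-Q gain and its competitors. Under Q2, $\phi^\theta=\phi^*$ in a neighborhood of $Q^*$, so that
\begin{equation}
\ind\{\phi_k\ne\phi^*\}\le C\min\{1,\|\tth_k\|\}.
\label{e:policy}
\end{equation}
The martingale $M_n=\sum_{k=1}^n\Delta_k$ satisfies $\|M_n\|_4\le C\sqrt n$. By \eqref{e:Poisson} it also satisfies
\[
\frac1n\E[M_nM_n^\tr]=\frac1n\sum_{k=1}^n\E[\Delta_k\Delta_k^\tr]\to\Sigma_\Delta .
\]

\begin{lemma}
\label{t:linear}
Assume Q1 and Q2. Consider any regular gain, with limit $G$, for which $\|\tth_n\|_2\to0$. Put $\eta_k=\|G_k-G\|+\min\{1,\|\tth_{k-1}\|\}$. Then
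\begin{equation}
n\tth_n=GM_n+(I+GA)\sum_{k=0}^{n-1}\tth_k+R_n,
\label{e:linear}
\end{equation}
where $\|R_n\|_p\le C\sum_{k=1}^n\|\eta_k\tth_{k-1}\|_p+o(\sqrt n)$ for $1\le p\le2$.
\end{lemma}

\begin{proof}
The vector $f_k(\theta_{k-1})-\Delta_k$ has norm at most $2\|\tth_{k-1}\|$, and equals $A_k^*\tth_{k-1}$ when $\phi_{k-1}=\phi^*$. By \eqref{e:alg} and \eqref{e:policy},
\[
k\tth_k-(k-1)\tth_{k-1}=\tth_{k-1}+G_kf_k(\theta_{k-1})
=G_k\Delta_k+(I+GA_k^*)\tth_{k-1}+\varepsilon_k,
\]
with $\|\varepsilon_k\|\le C\eta_k\|\tth_{k-1}\|$. Summing gives \eqref{e:linear}, with
\[
R_n=\sum_{k=1}^n\varepsilon_k+\sum_{k=1}^n(G_k-G)\Delta_k+G\sum_{k=1}^n(A_k^*-A)\tth_{k-1}.
\]
The first sum obeys the required bound. In the second, \eqref{e:regular} allows us to replace $G_k$ by $\E[G_k\mid\clF_{k-1}]$ at a cost $o(\sqrt n)$ in $L^2$. What remains is a martingale whose increments tend to zero in $L^2$, so its $L^2$ norm is $o(\sqrt n)$.

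For the third sum, apply \eqref{e:Poisson} to $A_k^*-A$ and sum by parts, to obtain
\[
\sum_{k=1}^nD_k\tth_{k-1}+H(Z_0)\tth_0-H(Z_n)\tth_n+\sum_{k=1}^nH(Z_k)(\theta_k-\theta_{k-1}).
\]
The martingale is again $o(\sqrt n)$ in $L^2$, and the boundary terms are bounded in $L^2$. Since $\|\theta_k-\theta_{k-1}\|\le C(1+\eta_k)(1+\|\tth_{k-1}\|)/k$, the last sum has $L^p$ norm at most $C\sum_{k\le n}(1+\|\eta_k\tth_{k-1}\|_p)/k$.
\end{proof}

\paragraph{Covariance of Zap-Q}
Let $G^*=-A^{-1}$. Proposition~\ref{t:rate} and \eqref{e:policy} give $A_k-A_k^*=\clO(k^{-\delta})$, so that $\haA_n-A=\clO(n^{-\delta})$ by Lemma~\ref{t:gain}~(i). For $n\ge\tau$ we have $G_n-G^*=G_n(\haA_n-A)G^*$, and hence $G_n-G^*=\clO(n^{-\delta})$. Moreover,
\[
\bigl\|G_n-\E[G_n\mid\clF_{n-1}]\bigr\|_2\le2\|G_n-G_{n-1}\|_2\le Cn^{-\rho}.
\]
The gain is therefore regular. Also $\|\tth_n\|_2\le Cn^{-\delta}$, so Lemma~\ref{t:linear} applies, and reads
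\[
n\tth_n=G^*M_n+R_n .
\]

Choose $W$ with $\eta_k\le Wk^{-\delta}$ and $\|\tth_{k-1}\|\le W$ for all $k$. Separating the cases $W\le k^{\delta/2}$ and $W>k^{\delta/2}$ gives
\[
\eta_k\|\tth_{k-1}\|\le k^{-\delta/2}\|\tth_{k-1}\|+W^{2+2/\delta}/k .
\]
With $m_n=\max_{0\le k\le n}\sqrt{k+1}\,\|\tth_k\|_2$, the bound in the lemma becomes
\[
\|R_n\|_2/\sqrt n\le Cn^{-\delta/2}m_n+o(1).
\]
It follows that $\sqrt{n+1}\,\|\tth_n\|_2\le C+m_n/2$ for all large $n$, so $\{m_n\}$ is bounded. The same display now shows that $\sqrt n\,\tth_n-G^*M_n/\sqrt n\to0$ in $L^2$. Hence $n\E[\tth_n\tth_n^\tr]\to\Sigma^*$.

\paragraph{Minimality}
Take any regular gain with finite asymptotic covariance $\Sigma_\theta$. As in the Gauss-Markov theorem, we compute the correlation of its error with the optimal one.

We have $\|\tth_n\|_2\le C/\sqrt n$, and thus $\|\eta_k\|_4\to0$. H\"older's inequality gives $\|\eta_k\tth_{k-1}\|_{4/3}=o(k^{-1/2})$. By Lemma~\ref{t:linear}, $\|R_n\|_{4/3}=o(\sqrt n)$, and so $\E[R_nM_n^\tr]=o(n)$.

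Consider the bounded sequences
\[
K_n=\E[\tth_nM_n^\tr],\qquad \bar K_n=\frac1n\sum_{k=0}^{n-1}K_k .
\]
Multiply \eqref{e:linear} by $M_n^\tr/n$ and take expectations, using $\E[\tth_kM_n^\tr]=K_k$ for $k\le n$. The result is
\[
(n+1)(\bar K_{n+1}-\bar K_n)=K_n-\bar K_n=G(\Sigma_\Delta+A\bar K_n)+o(1).
\]
Now take logarithmic averages: divide by $n+1$, sum over $1\le n\le N$, and divide by $\log N$. The left side telescopes, and its average tends to zero. Since $G$ is invertible, the logarithmic averages of $\bar K_n$ converge to $G^*\Sigma_\Delta$, and so do those of $K_n$.

Finally, the second moment matrix of $\sqrt n\,\tth_n-G^*M_n/\sqrt n$ is positive semi-definite, and equals
\[
\Sigma_\theta-K_n(G^*)^\tr-G^*K_n^\tr+\Sigma^*+o(1).
\]
Its logarithmic averages converge to $\Sigma_\theta-\Sigma^*$, which is therefore positive semi-definite. \qed

\end{document}
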